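# Tuning Dirichlet Process Clustering without Labels: Plateaus, Elbows and the Median-of-Means Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Most centroid-based clustering methods must be told how many clusters to find. DP-means and its robust variant DP-MoM trade this number for a penalty $\lambda$, which is no easier to choose. A common remedy is to look for an elbow in the $k$-means cost curve, or for a long range of penalties over which the number of clusters is constant. In this article, we show that this heuristic, with the right threshold, is optimal for log-concave clusters.

For any log-concave distribution in any dimension, the range of penalties that select $k\ge2$ clusters spans a factor of at most $C\log k$, and this bound is sharp. For a mixture of $K$ log-concave components, the last long plateau of the penalty path occurs exactly at $K$. With equal weights and a known bound $\bar K\ge K$, the means need only be $C\log\bar K$ standard deviations apart. Below that order of separation, $K$ is not identifiable.

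A Median-of-Means version of the rule selects the penalty from any candidate list that contains one accurate clustering. It tolerates a fraction of adversarial outliers proportional to the smallest mixing weight, and its sample size does not depend on the dimension.

## 1 Introduction

Choosing the number of clusters is one of the oldest problems in unsupervised learning. Let $D_k$ be the optimal $k$-means cost of a distribution. Since $D_k$ decreases in $k$, minimizing it says nothing about $k$. The elbow method (Thorndike, 1953) looks instead for a value of $k$ at which the decrement $D_{k-1}-D_k$ is much larger than the next one.

Bayesian nonparametrics offers another route. DP-means (Kulis and Jordan, 2012), a small-variance limit of the Dirichlet process mixture, adds a penalty $\lambda k$ to the cost. Basu et al. (2023) combine it with the Median-of-Means (MoM) estimator to obtain the robust method DP-MoM. Their theory treats $k$ as fixed, and their experiments choose $\lambda$ by comparison with the true labels. They name the tuning of $\lambda$ as the shortcoming of their method, and ask for guarantees in high dimensions.

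They also report that, on each dataset, a whole range of penalties performs well. This suggests using the length of such a range as the criterion, since it can be measured without labels. Related heuristics appear in Krzanowski and Lai (1988), Lavielle (2005), Srivastava et al. (2019) and Pérez-Reche (2026), and Schubert (2023) criticizes the elbow method. To justify a rule of this kind, one must know how long a range can arise when there are no clusters.

Existing theory does not answer this question. Tibshirani et al. (2001) model a single cluster by a log-concave distribution. They find the least favorable one for $D_k/D_1$ on the line, and show that this does not extend to nondegenerate distributions in higher dimensions. Bhattacharyya et al. (2022) point out that neither the separation nor the class of distributions for which such methods succeed is known. They show that a version of the elbow rule fails on Gaussian mixtures, and find $K$ by another algorithm at a separation of order $w_{\min}^{-11}$ standard deviations, where $w_{\min}$ is the smallest weight. Diakonikolas et al. (2025) reach order $w_{\min}^{-1/2}$ for nearly equal weights, or under a condition that excludes sub-clusters. These algorithms run in polynomial time and cover components that are not log-concave, but they do not explain the cost curve.

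In this article, we develop a dimension-free theory of that curve.

1. **A single cluster has no sharp elbow.** Every log-concave distribution satisfies
$$D_{k-1}-D_k\le C\log k\,(D_k-D_{k+1}),\qquad k\ge2.$$
The factor $\log k$ cannot be improved. We also bound the false elbows of arbitrary log-concave mixtures (Theorems 4.1 and 4.2).
2. **The last long plateau is the right one.** It identifies $K$ at logarithmic separation, which is the threshold for identifiability up to a constant (Theorem 4.3).
3. **The rule can be made robust.** A MoM estimate of the plateau selects the number of clusters, the clustering and the penalty from contaminated validation data (Theorem 4.4).

The main idea is that a small gain from adding a centroid makes every Voronoi cell narrow in every direction. Log-concavity moves mass from a cell towards any heavier cell, so a narrow cell must carry mass near its boundary. Its centroid is then cheap to delete.

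## 2 Background

Throughout, $P$ is a probability measure on $\mathbb R^p$ with finite second moment, and $\mu f=\int f\,d\mu$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants. We fix one further absolute constant $Q$, sufficiently large compared with all the others.

### 2.1 The DP-Means Penalty Path

A *configuration* is a finite set $\Theta=\{\theta_1,\dots,\theta_k\}$ of distinct centroids. Put
$$f_\Theta(x)=\min_j\|x-\theta_j\|^2,\qquad D_k=\min_{|\Theta|\le k}Pf_\Theta,\qquad F_\lambda(\Theta)=Pf_\Theta+\lambda|\Theta|.$$
The minimum defining $D_k$ is attained (Graf and Luschgy, 2000). The function $F_\lambda$ is the population DP-means objective.

The *plateau* $\Lambda_k$ is the interval of all $\lambda>0$ for which some minimizer of $F_\lambda$ has $k$ centroids. Its *length* is the scale-free ratio $\rho_k=\sup\Lambda_k/\inf\Lambda_k$, with $\rho_k=0$ if $\Lambda_k$ is empty. Thus $\rho_1=\infty$, and for $k\ge2$,
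$$\Lambda_k\subseteq[D_k-D_{k+1},\ D_{k-1}-D_k].\tag{1}$$

### 2.2 Log-Concave Measures

A finite measure $\mu$ is *log-concave* if, for all Borel sets $E,E'$ and $0<t<1$,
$$\mu\big((1-t)E+tE'\big)\ge\mu(E)^{1-t}\mu(E')^t.\tag{2}$$
Examples are Gaussians with arbitrary covariance, uniform distributions on convex bodies, products of Laplace distributions and point masses. The class is closed under restriction to convex sets.

We use the following form of Borell's lemma (Borell, 1974). If $\nu$ is a log-concave probability measure, $h$ is affine and $s>0$, then
$$\nu(|h|\ge s)\le\tfrac14\quad\Longrightarrow\quad\nu(|h|\ge t)\le Ce^{-ct/s}\ \text{ for all }t\ge0.\tag{3}$$

### 2.3 Median-of-Means (MoM)

Divide $n=bL$ observations into an odd number $L$ of buckets of size $b$. For a function $G$, let $\operatorname{MoM}(G)$ be the median of its $L$ bucket averages (Nemirovsky and Yudin, 1983). Klochkov et al. (2021) and Basu et al. (2023) apply MoM to the clustering loss. We apply it to changes in the loss, which we need only up to constant factors.

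## 3 Penalty Selection with MoM

### 3.1 Problem Formulation

Fix a configuration $\Theta$ with $k\ge2$. Let $V_1,\dots,V_k$ be its Voronoi cells, with ties going to the smallest index, so that the cells are convex. Write
$$\pi_j=P(V_j),\qquad d_{ij}=\|\theta_i-\theta_j\|,\qquad d_j=\min_{i\ne j}d_{ij},\qquad u_{ji}=(\theta_i-\theta_j)/d_{ij}.$$

Adding a centroid $z$ lowers $f_\Theta$ by $G_z$, and deleting $\theta_j$ raises it by $g_j^+$, where
$$G_z(x)=\big(f_\Theta(x)-\|x-z\|^2\big)^+,\qquad g_j(x)=\min_{i\ne j}\|x-\theta_i\|^2-\|x-\theta_j\|^2.$$
No single addition or deletion improves $F_\lambda(\Theta)$ precisely when $\lambda$ lies in the *window* $[\lambda_-,\lambda_+]$, where
$$\lambda_-(\Theta)=\sup_zPG_z,\qquad\lambda_+(\Theta)=\min_jPg_j^+.$$
If $Pf_\Theta=D_k$, then
$$\lambda_-(\Theta)\le D_k-D_{k+1}\qquad\text{and}\qquad D_{k-1}-D_k\le\lambda_+(\Theta).\tag{4}$$
By (1) and (4), an upper bound on windows also bounds elbows and plateaus.

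For a unit vector $u$ and $t>0$, expanding the squares gives
$$G_{\theta_j+tu}(x)\ge t^2\qquad\text{whenever }x\in V_j\text{ and }\langle x-\theta_j,u\rangle\ge t.\tag{5}$$

### 3.2 Algorithm

Algorithm 1 estimates windows on validation data. It replaces the deletion cost by the merging cost $\pi_jd_j^2$, and tests additions at finitely many *probes*.

> **Algorithm 1: Plateau selection using Median-of-Means**
>
> **Input:** $L$ buckets of size $b$, and a list of $N$ configurations with at most $b$ centroids each. Put $\ell=\log b$.
>
> For each listed $\Theta$ with at least two centroids:
>
> 1. Compute $\hat\pi_j=\operatorname{MoM}(\mathbf 1_{V_j})$. Discard $\Theta$ if $\min_j\hat\pi_j<Q/b$.
> 2. Set $\hat\lambda_+=\min_j\hat\pi_jd_j^2$.
> 3. Let $t_j$ be the largest of $d_j/2,d_j/4,\dots$ with $\hat\pi_jt_j^2\le\hat\lambda_+/(Q\ell)^2$.
> 4. Set $\hat\lambda_-=\max_z\operatorname{MoM}(G_z)$. The probes $z$ are the points $\theta_j\pm t_ju_{ji}$ with $i\ne j$, and all centroids that appear in the list.
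> 5. Accept $\Theta$ if $\hat\lambda_+\ge Q^3\ell^2\hat\lambda_-$.
>
> **Output:** An accepted $\hat\Theta$ with the most centroids, $\hat K=|\hat\Theta|$, and $\hat\lambda=\hat\lambda_+(\hat\Theta)/Q$. If none is accepted, output $\hat K=1$.

### 3.3 Parameter Selection

The list may come from any procedure, such as DP-MoM run on separate data over a grid of penalties. The bucket size sets the resolution: groups of mass below order $1/b$ are treated as noise. Some such choice is unavoidable, since outliers can imitate a small cluster. No labels, variances or reference distribution are needed.

### 3.4 Computational Complexity

Each candidate has at most $2b^2+Nb$ probes. Once $f_\Theta$ has been evaluated on the data, each probe costs $\mathcal O(np)$ operations. The total is $\mathcal O(npNb(b+N))$.

## 4 Theoretical Analysis

All proofs are in the Supplementary Material. Our basic model is the following.

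**A1.** $P=\sum_{a=1}^Kw_aP_a$, where $w_a>0$ and each $P_a$ is a log-concave probability measure with mean $m_a$ and covariance $\Sigma_a$.

### 4.1 Plateaus without Clusters

The first result places no restriction on the weights, means, covariances or dimension. The configuration need not be optimal.

**Theorem 4.1.** *Under A1, every configuration $\Theta$ with $k>K$ centroids satisfies*
$$\lambda_+(\Theta)\le C\min\big\{K\log k,\ \sqrt K\log^2k\big\}\,\lambda_-(\Theta).$$

Taking $K=1$ and using (1) and (4) gives the following.

**Corollary 4.1.** *If $P$ is log-concave and $k\ge2$, then $\rho_k\le C\log k$ and $D_{k-1}-D_k\le C\log k\,(D_k-D_{k+1})$.*

The next result shows that the logarithm is necessary, and that Theorem 4.1 must depend polynomially on $K$.

**Theorem 4.2.** *In (a) and (b), let $P$ be the product of $p$ standard Laplace distributions, with $p$ sufficiently large, and let $k=2p$.*

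*(a) We have $\rho_k\ge c\log k$.*

*(b) $P$ is also an equally weighted mixture of $k$ log-concave distributions with $\|m_a-m_{a'}\|^2\ge\frac14\log^2k\,\max_i\|\Sigma_i\|_{\rm op}$ for all $a\ne a'$.*

*(c) For infinitely many $K$, there is a mixture satisfying A1 and a configuration with $K+1$ centroids such that $\lambda_+\ge cK^{1/6}\lambda_->0$.*

### 4.2 Recovery of the Number of Clusters

Let $\tau>0$ be any number with $\tau\ge\max_aw_a\|\Sigma_a\|_{\rm op}$, and put
$$\Delta=\min_{a\ne a'}w_a\|m_a-m_{a'}\|^2,$$
with $\Delta=\infty$ if $K=1$. Here $\tau$ bounds the gain from splitting a component, and $\Delta$ is of the order of the cost of merging two. Like Basu et al. (2023), we assume a bound on the number of clusters.

**A2.** For a known $\bar K\ge\max\{K,2\}$, we have $\Delta\ge Q^4\tau\log^2\bar K$.

We say that $\Theta$ *recovers the mixture* if it has $K$ centroids, which can be numbered so that $P_a(V_a)\ge1-\bar K^{-5}$ for every $a$.

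**Theorem 4.3.** *Assume A1 and A2.*

*(a) If $4\tau<\lambda<\Delta/64$, every minimizer of $F_\lambda$ recovers the mixture.*

*(b) The number of components is the location of the last long plateau:*
$$K=\max\{k\le\bar K:\ \rho_k\ge Q\log^2\bar K\}.$$

For equal weights and $\Sigma_a\preceq\sigma^2I$, A2 asks that the means be $Q^2\sigma\log\bar K$ apart. This is optimal up to the constant. Indeed, if $Q^4$ is replaced by $1/4$ in A2, then Theorem 4.2(b) gives one distribution that satisfies the assumptions both with $K=1$ and with $K=\bar K$. No method can then determine $K$.

At a larger separation, the bound $\bar K$ can be dropped. Combining Theorem 4.1 with Theorem 4.3(a) for $\bar K=2K$ gives the following.

**Corollary 4.2.** *Under A1 alone, $\max\{k\ge1:\rho_k>Q\sqrt k\log^2k\}\le K$. Equality holds if $\Delta\ge Q^4\tau\sqrt K\log^2(2K)$.*

### 4.3 Analysis under the Median-of-Means Paradigm

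**A3.** The validation data arise from $n=bL$ independent draws from $P$. An adversary who sees the draws, the buckets and the list then replaces a set $\mathcal O$ of them, with $|\mathcal O|\le L/5$. Moreover, $w_{\min}\ge8Q/b$.

**A4.** The list is independent of these draws. It contains a configuration $\{z_1,\dots,z_K\}$ with $w_a\|z_a-m_a\|^2\le\tau$ for every $a$.

The other candidates are arbitrary.

**Theorem 4.4.** *Assume A1–A4 with $\bar K=b$, and let $L\ge C\log(Nb/\delta)$. With probability at least $1-\delta$, Algorithm 1 returns $\hat K=K$. If $K\ge2$, then on the same event $\hat\Theta$ recovers the mixture and $4\tau<\hat\lambda<\Delta/64$.*

With $b\asymp1/w_{\min}$, it therefore suffices that
$$n\ge\frac{C}{w_{\min}}\Big(|\mathcal O|+\log\frac{N}{w_{\min}\delta}\Big),$$
whatever the dimension. The dependence on $|\mathcal O|$ is of the best order, because an adversary with $2nw_{\min}$ replacements can erase the lightest component with probability at least $1/2$.

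**Remark 1.** A list satisfying A4 can always be built from data. Let $r\le2p$ be the least positive integer with $r\ge2\max_aw_a\operatorname{tr}\Sigma_a/\tau$. By Markov's inequality, the mean of $r$ draws from $P_a$ is a valid $z_a$ with probability at least $1/2$. Take an independent auxiliary sample of size $n'$ that contains $Crb\log(b/\delta)$ i.i.d. draws from $P$, the other points being arbitrary. List all configurations of at most $b$ means of $r$-subsets. Then A4 holds with probability at least $1-\delta$, and $\log N\le Crb\log n'$.

## 5 Discussion

In this article, we showed that the DP-means penalty can be chosen without labels. A single log-concave cluster produces plateaus of length at most of order $\log k$, and this order is attained. The last long plateau counts the components at the smallest order of separation at which they can be counted. MoM makes the rule robust at no cost in the dimension.

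Several limitations remain. We have not optimized $Q$ or tested the rule experimentally. Selection from a list takes polynomial time, but the list in Remark 1 is exponentially large. Since DP-means uses one penalty for all clusters, A2 compares every separation with the largest $w_a\|\Sigma_a\|_{\rm op}$. Finally, for mixtures without separation, we only know that the best exponent of $K$ in Theorem 4.1 lies between $1/6$ and $1/2$.

---

# Supplementary Material

## A Proofs of Results in Section 4

For a given configuration, we write $\mu_a=w_aP_a$ and $q_{aj}=\mu_a(V_j)$.

### A.1 Proof of Theorem 4.1

Fix $\beta>0$ with $\beta\ge\lambda_-(\Theta)$. By (5) and Markov's inequality, for every $j$, every unit vector $u$ and every $t>0$,
$$P\big(V_j\cap\{|\langle x-\theta_j,u\rangle|\ge t\}\big)\le2\beta/t^2.\tag{6}$$
Let $\mu\le P$ be log-concave with $q=\mu(V_j)>0$. Apply (3) to $\mu$ conditioned on $V_j$, using (6) at $t=3\sqrt{\beta/q}$. For a large enough $C_0\ge100$ and every unit vector $u$, we obtain
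$$\mu\big(V_j\cap\{|\langle x-\theta_j,u\rangle|>R\}\big)\le\frac q{100k},\qquad\text{where }R=C_0\sqrt{\beta/q}\,\log k.\tag{7}$$

The first lemma shows that a large deletion cost forces a cell to spread in the direction of every heavier cell.

**Lemma A.1.** *Suppose also that $\mu(V_{j'})\ge q$ for some $j'\ne j$. Put $\bar g=\mu g_j^+/q$. Then*
$$\mu\Big(V_j\cap\Big\{|\langle x-\theta_j,u_{jj'}\rangle|\ge\frac{\bar g}{200R}\Big\}\Big)\ge\frac q{10},\qquad\text{and}\qquad\mu g_j^+\le C\beta\log k.$$

*Proof.* We may assume $\bar g>0$ and $\theta_j=0$. Write $u_i=u_{ji}$, $u=u_{jj'}$ and $D=d_{jj'}$. Then
$$g_j=\min_{i\ne j}d_{ij}h_i,\qquad h_i(x)=d_{ij}-2\langle x,u_i\rangle.$$
So $g_j$ is concave, and $\{g_j>0\}\subseteq V_j\subseteq\{g_j\ge0\}$.

By (2), the function $S(y)=\mu(V_j\cap\{g_j\ge y\})/q$ is log-concave, with $S(0)=1$. If $S(y)\le1/2$, then $S(y')\le2^{-y'/y}$ for $y'\ge y$, and so $\bar g=\int_0^\infty S<2y$. Therefore $S(\bar g/2)>1/2$.

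Let $y_0\ge0$ be the least number with $\mu(V_j\cap\{|\langle x,u\rangle|>y_0\})\le q/10$. By minimality, $\mu(V_j\cap\{|\langle x,u\rangle|\ge y_0\})\ge q/10$. By (6),
$$y_0<5\sqrt{\beta/q}\le R/12.$$
Both claims therefore follow once we prove $y_0\ge\bar g/(200R)$.

Define
$$E=\Big\{x\in V_j:\ g_j(x)\ge\bar g/2,\ |\langle x,u\rangle|\le y_0,\ \max_i|\langle x,u_i\rangle|\le R\Big\},$$
$$E'=\Big\{x\in V_{j'}:\ \max_i|\langle x-\theta_{j'},u_i\rangle|\le R\Big\}.$$
By (7), $\mu(E)\ge0.39q$. The radius in (7) for the heavier cell $V_{j'}$ is at most $R$, so $\mu(E')\ge0.99q$. Also, $\langle x,u\rangle\ge D/2$ on $E'$.

By (2), the set $(1-t)E+tE'$ has mass above $q/10$. If it lies in $V_j$, it must contain a point with $\langle x,u\rangle\le y_0$. All its points satisfy $\langle x,u\rangle\ge tD/2-y_0$. Thus
$$(1-t)E+tE'\subseteq V_j\quad\Longrightarrow\quad y_0\ge tD/4.\tag{8}$$

*Case $D\le4R$.* On $E'$ the nearest centroid is $\theta_{j'}$, so
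$$g_j(x)=D^2-2D\langle x,u\rangle\ge-D^2-2DR\ge-6DR.$$
Take $t=\min\{1/2,\ \bar g/(25DR)\}$. By concavity, $g_j\ge\bar g/4-6\bar g/25>0$ on $(1-t)E+tE'$. By (8), either $y_0\ge\bar g/(100R)$ or $y_0\ge D/8$. In the second case, any point of $E$ gives $\bar g/2\le D(D+2y_0)\le40Ry_0$, which also suffices.

*Case $D>4R$.* Put $\kappa=\min\{\bar g/(8R),2R\}$. On $E$, every $h_i$ is at least $\kappa$. This follows from $g_j\ge\bar g/2$ when $d_{ij}\le4R$, and from $|\langle x,u_i\rangle|\le R$ otherwise. On $E'$, we have $h_i\ge-2(D+R)\ge-5D/2$.

For $t=\kappa/(6D)\le1/12$, all the $h_i$ are therefore positive on $(1-t)E+tE'$. By (8), $y_0\ge\kappa/24$. Since $y_0<R/12$, we must have $\kappa=\bar g/(8R)$, and so $y_0\ge\bar g/(192R)$. ∎

The second lemma shows that a log-concave measure whose part in one cell is tightly concentrated has almost no mass elsewhere. It adapts the proof of Borell's lemma.

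**Lemma A.2.** *Let $\mu$ be log-concave with $q=\mu(V_j)>0$, and let $M\ge k$ and $s>0$. Suppose that $d_j\ge C_1s\log M$, and that*
$$\mu\big(V_j\cap\{|\langle x-\theta_j,u_{ji}\rangle|\ge s\}\big)\le q/5\qquad\text{for all }i\ne j.$$
*Then $\mu(V_i)\,d_{ij}^2\le M^{-6}qs^2$ and $\mu(V_i)\le M^{-6}q$ for all $i\ne j$.*

*Proof.* Take $\theta_j=0$, and consider the seminorm $\psi(x)=\max_i|\langle x,u_{ji}\rangle|$. By (3), $\mu(V_j\cap\{\psi>r\})\le q/100$ for $r=Cs\log k$. If $C_1$ is large, then $d_j>8r$, and so $\{\psi\le4r\}\subseteq V_j$.

Let $E=\{\psi\le r\}$, and let $E_m=\{mr<\psi\le(m+1)r\}$ for integers $m\ge4$. With $t=2/m$,
$$(1-t)E+tE_m\subseteq\{r<\psi\le3r\}.$$
The last set has mass at most $q/100\le\mu(E)/99$. By (2), $\mu(E_m)\le99^{-m/2}\mu(E)$. Summing over $m$ gives $\mu(V_j^c)\le q/1000$.

Hence $\mu(|\langle x,u_{ji}\rangle|\ge s)\le\mu(\mathbb R^p)/4$, and (3) applies to the normalization of $\mu$. Since $\langle x,u_{ji}\rangle\ge d_{ij}/2$ on $V_i$, we get $\mu(V_i)\le Cqe^{-cd_{ij}/s}$. Both bounds follow from $d_{ij}/s\ge C_1\log M$. ∎

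*Proof of Theorem 4.1.* It suffices to prove the bound with $\beta$ in place of $\lambda_-$. Rescale space so that $\beta=1$. Put $\ell=\log k$ and $c_{aj}=\mu_ag_j^+$, so that $\lambda_+=\min_j\sum_ac_{aj}$.

Choose a heaviest cell for each component. Since $k>K$, some cell $j$ is never chosen. Lemma A.1 gives $c_{aj}\le C\ell$ for all $a$, and so $\lambda_+\le CK\ell$.

For the second bound, put $x_{aj}=d_j\sqrt{q_{aj}}$. If $\theta_i$ is nearest to $\theta_j$, then $g_j\le d_j^2+2d_j|\langle x-\theta_j,u_{ji}\rangle|$. By (6) and $\int_0^\infty\min\{q,2/t^2\}\,dt\le3\sqrt q$,
$$c_{aj}\le x_{aj}^2+6x_{aj}.\tag{9}$$
Say that cell $j$ *captures* $a$ if $x_{aj}\ge4C_1\ell$. In that case, Lemma A.2 applies with $s=4/\sqrt{q_{aj}}$ and $M=k$. For all $i\ne j$, it gives $q_{ai}<q_{aj}$ and $x_{ai}\le4k^{-3}$, hence $c_{ai}\le Ck^{-3}$. In particular, at most one cell captures $a$.

We claim that, for every $j\ne j'$,
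$$\sum_{a:\ q_{aj}\le q_{aj'}}c_{aj}^2\le C\ell^3.\tag{10}$$
Terms with $c_{aj}<1/k$ contribute at most $1$. For the other terms, Lemma A.1 gives $1/k\le c_{aj}\le C\ell$. Also $1/(7k)\le x_{aj}\le4C_1\ell$, by (9) and because $j$ does not capture $a$. The threshold in Lemma A.1 for $\mu_a$ is
$$y_a=\frac{c_{aj}}{200C_0\ell\sqrt{q_{aj}}}=\frac{d_jc_{aj}}{200C_0\ell\,x_{aj}}.$$
These thresholds therefore lie in at most $C\ell$ dyadic intervals $[t,2t)$. For the components in one interval, Lemma A.1 and (6) give $\sum q_{aj}\le20/t^2$. Hence
$$\sum c_{aj}^2=(200C_0\ell)^2\sum q_{aj}y_a^2\le C\ell^2.$$
Summing over the intervals proves (10).

Let $J$ be the set of cells that capture nothing, and let $K'$ be the number of uncaptured components. Then $|J|\ge k-K+K'>K'$. For each $a$, order $J$ by decreasing $q_{aj}$, and let $n_{aj}$ be the number of predecessors of $j$. Summing (10) over pairs in $J$ gives
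$$\sum_a\sum_{j\in J}n_{aj}c_{aj}^2\le C|J|^2\ell^3.$$
By the Cauchy–Schwarz inequality,
$$\sum_a\sum_{j\in J:\ n_{aj}\ge1}c_{aj}\le\big(C|J|^2\ell^3\big)^{1/2}\Big(K\sum_{i=1}^k\frac1i\Big)^{1/2}\le C|J|\sqrt K\,\ell^2.$$
By (9), the terms with $n_{aj}=0$ contribute at most $CK'\ell^2+CKk^{-3}\le C|J|\ell^2$. Averaging over $j\in J$ gives $\lambda_+\le C\sqrt K\ell^2$. ∎

### A.2 Proof of Theorem 4.2

Let $X$ have independent coordinates with density $e^{-|x|}/2$. Let $M_1\ge M_2$ be the two largest of the $|X_i|$. Then $\mathbb E(M_1-M_2)=1$, and $h:=\mathbb EM_1=\sum_{i\le p}1/i$.

Put $\Theta^*=\{\pm he_i:i\le p\}$. Up to null sets, its cells are the cones $\{\pm x_i=\|x\|_\infty\}$. Each has mass $1/k$, and by symmetry its conditional mean is $\pm he_i$.

*Proof of (a).* We use a dual certificate of the kind familiar from facility location (Cornuéjols et al., 1977). Let $\sigma_\theta(x)=2\langle x,\theta\rangle-\|\theta\|^2$, so that $f_\Theta=\|x\|^2-\max_{\theta\in\Theta}\sigma_\theta$. For a large absolute constant $\gamma_0$ and $\gamma\in[\gamma_0,h/2]$, set
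$$\phi=2hM_1-h^2-2\gamma(M_1-M_2),\qquad\lambda=2\gamma/k.$$
We will prove that
$$k\,\mathbb E(\sigma_\theta-\phi)^+\le2\gamma\qquad\text{for every }\theta.\tag{11}$$
This implies $\mathbb E\max_{\theta\in\Theta}\sigma_\theta\le\mathbb E\phi+\lambda|\Theta|$ for every $\Theta$, and equality holds for $\Theta^*$. So $\Theta^*$ minimizes $F_\lambda$ for all these $\lambda$, and $\rho_k\ge h/(2\gamma_0)$.

By symmetry, assume that the first coordinate of $\theta$ equals $\|\theta\|_\infty$. Put
$$v=\theta-he_1,\qquad r=\|v\|,\qquad M=\max_{i\ge2}|X_i|,\qquad U=X_1-M.$$
Write $\sigma_\theta-\phi=T+Z$, where $T=\sigma_{he_1}-\phi$. If $U\ge0$, then $T=2\gamma U$. If $U<0$, then $M_1\ge M$ and $M_2\ge X_1$, so $T\le2(h-\gamma)U\le hU$. Moreover,
$$Z=2\langle X-he_1,v\rangle-r^2=2v_1U+rW-r^2,\qquad rW:=2v_1(M-h)+2\sum_{i\ge2}v_iX_i,$$
with $W=0$ if $r=0$.

Given $X_2,\dots,X_p$, the density of $U$ is at most $\frac12e^{-M}e^{-u}$, with equality for $u\ge0$. The variable $e^{-M}$ is the minimum of $p-1$ uniform variables. Hence $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[pe^{-M}\,\cdot\,]$ is an expectation under a probability measure, and for $\Psi\ge0$,
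$$k\,\mathbb E\Psi(U,W)\le\tilde{\mathbb E}\int\Psi(u,W)e^{-u}\,du.\tag{12}$$

We have $\mathbb E(pe^{-M})^2\le2$. The bounds $\Pr(M>h+y)\le e^{-y}$ and $\Pr(M<h-y)\le\exp(-ce^y)$ give $\mathbb Ee^{|M-h|/2}\le C$. For a unit vector $\omega$,
$$\mathbb Ee^{t\langle X,\omega\rangle}=\prod_i(1-t^2\omega_i^2)^{-1}\le e^{t^2/\eta}\qquad\text{if }|t|\,\|\omega\|_\infty\le1-\eta.\tag{13}$$
Two applications of the Cauchy–Schwarz inequality now give $\tilde{\mathbb E}e^{|W|/16}\le C$.

We distinguish three ranges of $r$. The small absolute constant $\kappa$ is chosen before $\gamma_0$.

*Range $r^2\le\kappa\gamma$.* We have $k\,\mathbb E[T;U\ge0]=2\gamma$. Since $\mathbb E[X\mid U\ge0]=he_1$, we also have $k\,\mathbb E[Z;U\ge0]=-r^2$.

Put $Y=rW-r^2$. As $2|v_1|\le\gamma\le h/2$, we have $T+Z\ge\gamma U+Y$ for $U\ge0$, and $T+Z\le\gamma U+Y$ for $U<0$. Hence
$$(T+Z)^+\le(T+Z)\mathbf 1\{U\ge0\}+(|Y|-\gamma|U|)^+.$$
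For small $\kappa$, we have $|Y|/\gamma\le|W|/32+1$. So (12) gives
$$k\,\mathbb E(T+Z)^+\le2\gamma-r^2+\gamma^{-1}\tilde{\mathbb E}\big[Y^2e^{|Y|/\gamma}\big]\le2\gamma-r^2+Cr^2(\gamma^{-1}+\kappa)\le2\gamma.$$

*Range $\kappa\gamma<r^2$ and $r\le h/32$.* Here we use
$$(T+Z)^+\le(T-r^2/2)^++\big(\min\{T,0\}+Z+r^2/2\big)^+.$$
The first term contributes $2\gamma e^{-r^2/(4\gamma)}\le2\gamma e^{-\kappa/4}$ to the left side of (11). By (12) and $y^+\le16re^{y/(16r)}$, the second contributes at most
$$16re^{-r/32}\,\tilde{\mathbb E}e^{W/16}\int\exp\Big(\frac{h\min\{u,0\}}{16r}+\frac{|u|}8-u\Big)du\le C.$$
The sum is at most $2\gamma$ when $\gamma_0$ is large.

*Range $r>h/32$.* We show that the left side of (11) tends to zero uniformly as $p\to\infty$. Fix a small $\eta>0$. Splitting the coordinates into two halves shows that $\Pr(M_2<(1-\eta)h)\le2\exp(-cp^\eta)$. Since $\sigma_\theta-\phi\le\|X\|^2+h^2$, this event contributes $o(1/k)$ to the expectation.

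Off this event, $\phi\ge2hM_2-h^2\ge(1-2\eta)h^2$. This settles $\theta=0$. Otherwise write $\theta=\alpha h\omega$, with $\alpha>0$ and $\|\omega\|=1$. Then
$$\sigma_\theta-\phi\le2\alpha h\big(\langle X,\omega\rangle-yh\big),\qquad y=(1-2\eta)\frac{\alpha^2+1}{2\alpha}.$$
Take $t=(1-\eta)\min\{2,1/\omega_1\}$. Since
$$(\alpha-1)^2+2\alpha(1-\omega_1)=r^2/h^2>2^{-10},$$
one of $|\alpha-1|$ and $1-\omega_1$ is bounded below by an absolute constant. So $ty\ge1+c$ if $\eta$ is a small enough absolute constant. Also $\alpha\le Cty$. By (13), the remaining expectation is at most
$$C\alpha he^{-tyh}\le Che^{-(1+c)h}=o(1/k).$$
This completes the proof of (11). ∎

*Proof of (b).* Condition $P$ on each of the $k$ cones. The resulting distributions are log-concave, with means $\pm he_i$, so squared distances between means are at least $2h^2$.

By symmetry, their covariances are diagonal. One entry is $\operatorname{Var}M_1=\sum_{i\le p}i^{-2}<2$. The other entries are at most $2$, because those coordinates are symmetrically truncated Laplace variables once the largest coordinate is given. Finally, $h\ge\frac12\log k$. ∎

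*Proof of (c).* Let $r$ be a large integer and $\xi=r^{-1/3}$. We work in $\mathbb R\times\mathbb R^r$ with an unnormalized measure, which does not affect $\lambda_+/\lambda_-$. Put length measure on each segment $[0,2r+2]\times\{e_a\}$, $a\le r$. Take as centroids
$$(2i-1,0)\quad(1\le i\le r+1),\qquad\big(2i,(1+\sqrt{2\xi})e_a\big)\quad(0\le i\le r+1,\ a\le r).$$
Place a point mass at every centroid of the second kind. There are $K=r^2+3r$ components and $K+1$ centroids.

At the point $(y,e_a)$ with $y=2i-1+u$ and $|u|\le1$,
$$f_\Theta=\min\{1+u^2,\ (1-|u|)^2+2\xi\}\le1+\xi^2.$$
Deleting $(2i-1,0)$ costs $r\int2(\xi-|u|)^+du=2r\xi^2$. If the point masses are heavy enough, all other deletions cost more. Thus $\lambda_+=2r^{1/3}$.

Now add $z=(\zeta,v)$. The point masses gain nothing. Put $\chi_a=(2v_a-\|v\|^2)^+$ and $S=\{a:\chi_a>0\}$. Then
$$\sum_a\chi_a\le2\sqrt{|S|}\,\|v\|-|S|\,\|v\|^2\le1.$$
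On segment $a$, we have $G_z\le(\xi^2+\chi_a-(y-\zeta)^2)^+$, whose integral is at most $C(\xi^3+\chi_a)$. Hence $0<\lambda_-\le C(r\xi^3+1)\le C$, and $\lambda_+/\lambda_-\ge cK^{1/6}$. ∎

### A.3 Proof of Theorem 4.3

Put $\ell=\log\bar K$ and $s_a=\sqrt{\tau/w_a}$. By A2,
$$\|m_a-m_{a'}\|\ge Q^2\ell\max\{s_a,s_{a'}\}\qquad(a\ne a').\tag{14}$$
Chebyshev's inequality and (3) give, for every unit vector $u$,
$$P_a\big(|\langle x-m_a,u\rangle|\ge t\big)\le Ce^{-ct/s_a}.\tag{15}$$
Integrating this bound gives, for every $v$,
$$\mu_a\big(2\langle x-m_a,v\rangle-\tfrac12\|v\|^2\big)^+\le C\tau e^{-c\|v\|/s_a}.\tag{16}$$

The next lemma serves both the population and the sample arguments.

**Lemma A.3.** *Assume A1 and A2. Let $\Theta$ have $k$ centroids with $2\le k\le\bar K$. Let $\beta>0$, and let $\|z_a-m_a\|\le s_a$ for every $a$. Suppose that, for all $a$ and all $i\ne j$:*

*(i) $\pi_jd_j^2\ge C_2\beta\ell^2$;*

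*(ii) $P\big(V_j\cap\{|\langle x-\theta_j,u_{ji}\rangle|\ge\sqrt{\beta/\pi_j}\}\big)\le\pi_j/10$;*

*(iii) $P(G_{z_a}\ge\beta/w_a)\le w_a/2$.*

*Then $k\le K$. If $k=K$, then $\Theta$ recovers the mixture, and in that numbering $w_a\|\theta_a-m_a\|^2\le C(\beta+\tau\ell^2)$.*

*Proof.* Let $r_{aj}=\|\theta_j-m_a\|$ and $r_a=\min_jr_{aj}$. Consider the at most $k+1$ unit vectors $u$ that point from $m_a$ to a centroid or to $z_a$. By (15), with $P_a$-probability at least $3/4$, all of them satisfy $|\langle x-m_a,u\rangle|\le Cs_a\ell$. On that event, expanding the squares gives $G_{z_a}\ge r_a^2/2-Cs_a^2\ell^2$. By (iii),
$$w_ar_a^2\le C(\beta+\tau\ell^2).$$

Put $R_a=C_3\sqrt{(\beta+\tau\ell^2)/w_a}$, with $C_3$ large enough that $R_a\ge2r_a$. Call cell $j$ *near* $a$ if $r_{aj}\le R_a$, and *far* otherwise.

Compare a far centroid $\theta_j$ with the centroid nearest to $m_a$. We see that $d_j\le2r_{aj}$, and that $V_j$ lies in a half-space whose distance from $m_a$ is at least $(r_{aj}-r_a)/2\ge r_{aj}/4$. By (15), for $C_3$ large,
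$$q_{aj}r_{aj}^2\le\bar K^{-6}\tau\quad\text{and}\quad q_{aj}\le\bar K^{-6}w_a\qquad\text{if $j$ is far from $a$}.\tag{17}$$

*Case $\beta\ge\tau$.* Call $a$ *settled* in $j$ if $j$ is its only near cell. Let $K'$ be the number of unsettled components. Let $J$ be the set of cells in which no component is settled.

If $a$ is unsettled, each of its near cells has $d_j\le2R_a$. These cells contribute at most $4w_aR_a^2\le C\beta\ell^2$ to $\sum_jq_{aj}d_j^2$. By (17), all far pairs $(a,j)$ together contribute at most $4\bar K^{-4}\tau\le\beta$. Hence, by (i),
$$C_2\beta\ell^2|J|\le\sum_{j\in J}\pi_jd_j^2\le C\beta\ell^2K'+\beta.$$
For $C_2$ large, this gives $|J|\le(K'+1)/4$. Since $k\le K-K'+|J|$, we conclude that $k\le K$. Equality forces every component to be settled in a different cell. The remaining claims then follow from (17) and the definition of $R_a$.

*Case $\beta<\tau$.* Now $R_a\le2C_3s_a\ell$. By (14), a cell $j$ near $a$ has $r_{a'j}>\max\{R_{a'},s_a\}$ for every $a'\ne a$. It is thus far from $a'$, and (17) gives $q_{a'j}\le\bar K^{-6}w_a$.

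Let $j$ be a heaviest cell for $a$. Then $q_{aj}\ge w_a/\bar K$, so $j$ is near $a$, and $q_{aj}\ge\pi_j/2$. By (i) and (ii), Lemma A.2 applies to $\mu_a$ with $s=\sqrt{\beta/\pi_j}$ and $M=\bar K$. For $i\ne j$, it gives
$$q_{ai}d_i^2\le\bar K^{-6}\beta\qquad\text{and}\qquad q_{ai}\le\bar K^{-6}w_a.$$
The $K$ heaviest cells are distinct, because no cell is near two components. Any further cell $i$ would have $\pi_id_i^2\le\bar K^{-5}\beta$, contrary to (i). So $k=K$, and all the claims hold. ∎

*Proof of Theorem 4.3.* **Step 1: long windows do not overcount.** Suppose that $2\le k\le\bar K$, $\lambda_+>0$ and $\lambda_+\ge Q\ell^2\lambda_-$. Take $z_a=m_a$ and $\beta=20\lambda_+/(Q\ell^2)\ge20\lambda_-$. Conditions (ii) and (iii) follow from (5) and Markov's inequality.

If $\theta_i$ is nearest to $\theta_j$, then expanding the squares gives
$$g_j^+\le2d_j^2\mathbf 1_{V_j}+G_{2\theta_j-\theta_i}.$$
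So $\lambda_+\le2\pi_jd_j^2+\lambda_-$, whence $\pi_jd_j^2\ge\lambda_+/3=Q\beta\ell^2/60$. This is (i). By Lemma A.3, $k\le K$, and $\Theta$ recovers the mixture if $k=K$.

**Step 2: the plateau at $K$.** Let $4\tau<\lambda<\Delta/64$. Let $\mathcal B_a$ be the ball about $m_a$ of radius $\varrho_a=\frac14\sqrt{\Delta/w_a}$, which is all of $\mathbb R^p$ if $K=1$. These balls are disjoint. By A2, the right side of (16) is at most $\varepsilon:=\tau/K^2$ when $\|v\|\ge\varrho_a$.

Let $\Theta$ have any number $k$ of centroids, $n_a$ of them in $\mathcal B_a$. With $y=x-m_a$ and $v_j=\theta_j-m_a$, put
$$\Gamma_a=\mu_a\big(\|y\|^2-f_\Theta\big)=\mu_a\max_j\big(2\langle y,v_j\rangle-\|v_j\|^2\big).$$
For a centroid outside $\mathcal B_a$, the term in this maximum is at most
$$-\varrho_a^2/2+\big(2\langle y,v_j\rangle-\|v_j\|^2/2\big)^+,$$
and the positive part has integral at most $\varepsilon$. This leads to three bounds.

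- If $n_a=0$, then $\Gamma_a\le-\Delta/32+k\varepsilon$.
- If $n_a\ge2$, then $\Gamma_a\le n_a\tau+k\varepsilon$, since $\mu_a(2\langle y,v\rangle-\|v\|^2)^+\le w_a\|\Sigma_a\|_{\rm op}\le\tau$ for every $v$.
- If $n_a=1$, then $\Gamma_a\le k\varepsilon$.

The last bound is immediate for $K=1$. For $K\ge2$, let $v$ correspond to the centroid inside the ball, and use
$$\max\{2\langle y,v\rangle-\|v\|^2,\ -\varrho_a^2/2\}\le2\langle y,v\rangle+\big(-2\langle y,v\rangle-\varrho_a^2/2\big)^+.$$
The linear term integrates to zero. The positive part only grows when $v$ is rescaled to length $\varrho_a$, so its integral is at most $\varepsilon$.

Let $e_0$ be the number of empty balls, and let $e_1=k-K+e_0\ge0$ be the number of surplus centroids. Summing the three bounds gives
$$F_\lambda(\Theta)-F_\lambda(\{m_1,\dots,m_K\})\ge\lambda(e_1-e_0)-\sum_a\Gamma_a\ge e_1(\lambda-3\tau)+e_0\Big(\frac\Delta{32}-\lambda\Big)-\tau,$$
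where the $e_0$ term is absent if $K=1$. The right side is positive unless $e_0=e_1=0$. So every minimizer has $K$ centroids.

**Step 3: conclusion.** Step 2 gives $\rho_K\ge\Delta/(256\tau)\ge Q\ell^2$. By (1) and (4), Step 1 applies to every optimal configuration with $2\le k\le\bar K$ centroids for which $\rho_k\ge Q\ell^2$. This proves (b). It also proves (a) for $K\ge2$, and for $K=1$ Step 2 suffices. ∎

### A.4 Proof of Theorem 4.4

*Proof.* Condition on the list.

**Step 1: MoM bounds.** Fix an integrable $G\ge0$. We claim that, with probability at least $1-2e^{-L/20}$,
$$\operatorname{MoM}(G)\le10\,PG,\qquad\operatorname{MoM}(G)\ge\tfrac14\,t\,P(G\ge t)\ \text{ for all $t>0$ with }P(G\ge t)\ge\tfrac{40}b.\tag{18}$$

By Markov's inequality, a clean bucket has average above $10PG$ with probability at most $1/10$. For the second bound, fix an admissible $t$ that maximizes $tP(G\ge t)$ up to a factor $2$. By Chebyshev's inequality, a clean bucket has fewer than $bP(G\ge t)/2$ points in $\{G\ge t\}$ with probability at most $1/10$.

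In each case, Hoeffding's inequality shows that fewer than $0.3L$ clean buckets fail, except with probability $e^{-0.08L}$. The adversary alters at most $0.2L$ buckets. This proves (18).

Apply (18) to all cell indicators. For a candidate that passes line 1 of Algorithm 1, we have $\pi_j\ge Q/(10b)\ge40/b$. Hence
$$\pi_j/4\le\hat\pi_j\le10\pi_j.\tag{19}$$
Under (19), each $t_j$ lies in a deterministic set of at most eight values. The probes thus come from a deterministic family, and at most $CN^2b^2$ functions are involved in all. By a union bound, (18) holds for all of them with probability at least $1-\delta$. We work on this event.

**Step 2: the candidate in A4 is accepted when $K\ge2$.** Since $\|z_a-m_a\|\le s_a$, the bounds (15) and (16) hold with $z_a$ in place of $m_a$, after changing constants. Therefore, for every $z$,
$$\mu_aG_z\le\mu_a\big(\|x-z_a\|^2-\|x-z\|^2\big)^+\le C\tau e^{-c\|z-z_a\|/s_a}.$$
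The point $z$ lies in at most one of the balls $\mathcal B_a$. By A2, each of the other components contributes at most $\tau/K$. So $PG_z\le C\tau$, and (18) gives $\hat\lambda_-\le C\tau$.

By (14), $d_a\ge\frac12\sqrt{\Delta/w_a}$, and then (15) gives $\pi_a\ge w_a/2$. By (18), $\hat\pi_a\ge w_a/8\ge Q/b$ and $\hat\lambda_+\ge\Delta/32$. By A2, the candidate is accepted.

**Step 3: every accepted candidate satisfies Lemma A.3.** Put $\beta=4\hat\lambda_+/(Q\ell)^2$. Acceptance means that $\hat\lambda_-\le\beta/(4Q)$. By (19) and the definition of $t_j$,
$$\pi_jd_j^2\ge Q^2\beta\ell^2/40,\qquad\beta/160\le\pi_jt_j^2\le\beta.$$
The first inequality is (i).

If (ii) failed, then by (5) one of the probes $z=\theta_j\pm t_ju_{ji}$ would have $P(G_z\ge t_j^2)\ge\pi_j/20\ge40/b$. Then (18) would give $\hat\lambda_-\ge\beta/12800$, a contradiction.

If (iii) failed, then (18) applied to the probe $z_a$ would give $\hat\lambda_-\ge\beta/8$, again a contradiction.

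So no accepted candidate has more than $K$ centroids, and every accepted candidate with $K$ centroids recovers the mixture. Together with Step 2, this gives $\hat K=K$.

**Step 4: the selected penalty.** Let $K\ge2$, and number the centroids of $\hat\Theta$ as in Lemma A.3. Then $w_a/2\le\pi_a\le w_a+b^{-5}\le2w_a$. By (19), $\hat\lambda_+$ lies between $\Delta'/8$ and $20\Delta'$, where
$$\Delta'=\min_{a\ne a'}\min\{w_a,w_{a'}\}\,\|\theta_a-\theta_{a'}\|^2.$$
By Lemma A.3 and the triangle inequality,
$$\big|\sqrt{\Delta'}-\sqrt\Delta\big|\le C\sqrt{\beta+\tau\ell^2}\le\frac CQ\big(\sqrt{\Delta'}+\sqrt\Delta\big).$$
Hence $c\Delta\le\hat\lambda_+\le C\Delta$, with constants that do not depend on $Q$. By A2, $\hat\lambda=\hat\lambda_+/Q$ lies in $(4\tau,\Delta/64)$. ∎
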